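\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\bK}{\mathbf K}
\newcommand{\one}{\mathbf 1}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Softmax}{\mathrm{Softmax}}
\newcommand{\step}[1]{\medskip\noindent{\bf $\bullet$ #1}}
\numberwithin{equation}{section}

\begin{document}
\title{Doubly Robust Off-Policy Learning by Gradient Ascent:\\ Overparameterization Fails on Manifolds of Dimension Two or More}
\author{Claude}
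\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Regret guarantees for doubly robust off-policy learning by neural networks assume that a nonconvex objective is maximized globally. It was left open whether overparameterization lets gradient methods replace this assumption. We give a negative answer for gradient ascent in the tangent kernel regime. With two actions, gradient ascent on a Softmax policy finds the global maximum for all tie-free scores and all initializations if and only if the inverse Gram matrix is diagonally dominant. An analogous criterion holds for any number of actions, up to its boundary case. Whether the criterion can be met depends on the intrinsic dimension $d$ of the covariates: some kernels always satisfy it when $d=1$, and no continuous kernel does when $d\ge2$. For every such kernel and $d\ge2$, we construct a smooth, noise-free problem on which all iterates are essentially no better than a coin flip, however large the sample is. For deep ReLU networks of width $m$ at temperature $H$, this lasts for $\exp(c\sqrt m/H)$ steps. Adding a logarithmic barrier restores consistency and keeps double robustness.
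\end{abstract}

\section{Introduction}

Off-policy learning turns a log of covariates, actions and rewards into a rule for choosing future actions, such as treatments for patients or recommendations for users. A standard method estimates the value of each policy by the doubly robust formula and maximizes this estimate over a policy class \citep{dudik,athey}. \citet{source} analyzed the method for ReLU networks followed by a Softmax layer. For covariates on a $d$-dimensional manifold in $\RR^D$ and $\alpha$-H\"older rewards, they obtained a regret of order $n^{-\alpha/(2\alpha+d)}$, up to logarithms.

Their guarantee concerns a global maximizer, whereas networks are trained by gradient methods. They close by asking whether large networks remove this difficulty at no statistical cost. Two known results suggest that they should. Gradient descent on a wide network minimizes the square loss whenever the Gram matrix of its tangent kernel is positive definite \citep{jacot,du,allenzhu}. Gradient ascent on a Softmax policy finds the optimum whenever the logits are stored in a table \citep{agarwal,mei20}. With a positive definite Gram matrix, a network can take arbitrary logits on the sample, just as a table can.

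We show that these two results do not combine. To approach a deterministic policy, the logits must diverge, and on the covariates that drive the training they grow like $\log t$. Suppose the network extrapolates them to $(1+c)\log t$ somewhere else. The Softmax derivative there is of order $t^{-1-c}$, which is summable. The rewards in that region then have only a bounded total influence, and a wrong action need never be corrected. Safe training therefore requires a maximum principle: extrapolated values must not exceed fitted values. We prove that a continuous kernel can obey this principle on a curve, but not on a surface.

The contributions are as follows.
{\bf 1)} We determine the Gram matrices for which Softmax gradient ascent is globally convergent. The answer is exact for two actions, and exact outside a null set of matrices for more actions (Theorem \ref{thm:criterion}).
{\bf 2)} We show that a continuous kernel meeting this criterion on all samples exists if and only if $d=1$ (Theorem \ref{thm:dimension}).
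{\bf 3)} For $d\ge2$ and every kernel, we give a fixed smooth problem on which training from the uniform policy has regret at least $1/2-\delta$, while a coin flip has regret $1/2$. Early stopping, weight decay and temperature schedules do not help (Theorem \ref{thm:regret}). For ReLU kernels, the regret also stays positive for a cubic reward on the uniform sphere (Proposition \ref{prop:sphere}).
{\bf 4)} We show that a logarithmic barrier makes the same algorithm consistent (Theorem \ref{thm:barrier}).

\paragraph{Related work}
For tabular Softmax policies, \citet{agarwal} proved global convergence and analyzed the logarithmic barrier, and \citet{mei20} obtained the rate $1/t$. In Markov decision processes the convergence can be exponentially slow \citep{li}. \citet{mei23} gave conditions for global convergence of log-linear policies with a single covariate value and fewer features than actions. \citet{surrogate} exhibited local maxima of one-step policy objectives and proposed convex surrogates. Our model is overparameterized, and for tie-free scores its objective has no stationary point at all. For neural policies, \citet{wangcai} bound the suboptimality of stationary points by an approximation error, and \citet{agazzi} prove optimality of limit points under entropy regularization. Our failing trajectories have divergent logits, so there is no conflict. \citet{brandfonbrener} showed that overparameterized policies can overfit when the objective \emph{is} maximized; our examples have no noise to overfit. Slow learning caused by shared features and by saturation was studied by \citet{schaul} and \citet{razin}.

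Several tools come from other settings. The $\log t$ asymptotics, and the recursion used in degenerate cases, go back to the analysis of convex classification losses by \citet{soudry}. We also use a smoothed margin in the manner of \citet{lyu}. Our criterion says that all margin constraints are tight for every labeling; for a given labeling this property was studied by \citet{hsu} and \citet{wangmulti}. The link between diagonal dominance and contractions is due to \citet{beurling}, and the logarithmic cutoff is the classical proof that points in the plane have zero capacity.

Section \ref{sec:prelim} defines kernels and networks, and Section \ref{sec:setup} describes the algorithm. The results are stated in Section \ref{sec:main}, proved in Section \ref{sec:proof} and discussed in Section \ref{sec:discussion}.

{\bf Notations}: Euclidean and Hilbert norms, and operator norms of matrices, are written $\|\cdot\|$. We put $\|v\|_B^2=v^\top Bv$. The all-ones vector is $\one$, and $\odot$ is the entrywise product. Inequalities and exponentials of vectors are entrywise. The logistic function is $\sigma(g)=1/(1+e^{-g})$. Positive constants $c,C$ may change from line to line.

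\section{Preliminaries on Kernels and Neural Networks}\label{sec:prelim}

\subsection{Kernels on a Manifold}

Let $\cM\subset\RR^D$ be a compact smooth manifold without boundary, of dimension $d\ge1$.

\begin{definition}[Kernel]
A kernel on $\cM$ is a continuous symmetric function $K:\cM\times\cM\to\RR$ whose Gram matrix $\bK_X$ is positive definite for every finite set $X\subset\cM$. We write $\cH$ for its reproducing kernel Hilbert space, and $\kappa^2=\max_xK(x,x)$.
\end{definition}

\begin{definition}[Admissible matrix]\label{def:adm}
Let $k\ge2$, let $\bK$ be positive definite, and put $A=\bK^{-1}$ and
\[
\Delta_i=A_{ii}-\sum_{j\ne i}\max\{-A_{ij},\,(k-1)A_{ij}\}.
\]
We call $\bK$ \emph{$k$-admissible} if all $\Delta_i\ge0$, and \emph{strictly $k$-admissible} if all $\Delta_i>0$.
\end{definition}

Thus $2$-admissibility means that $A$ is diagonally dominant, and $k$-admissibility implies $2$-admissibility. The minimum norm interpolant through the other points predicts at point $i$ with weights $-A_{ij}/A_{ii}$. So $2$-admissibility is the maximum principle mentioned in the introduction.

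\subsection{Neural Network}

We measure the parameter $\theta$ from its initial value. For ReLU networks, $\nabla f_\theta(x)$ is the gradient in $\theta$ computed with $\mathrm{ReLU}'(0)=0$.

\begin{definition}[Lazy network]\label{def:lazy}
A network $f_\theta:\cM\to\RR$ is \emph{$(\varepsilon,R)$-lazy} with kernel $K$ if, for all $\|\theta\|,\|\theta'\|\le R$ and $x,x'\in\cM$,
\[
f_\theta(x)=\int_0^1\langle\nabla f_{s\theta}(x),\theta\rangle\,ds
\qquad\text{and}\qquad
|\langle\nabla f_\theta(x),\nabla f_{\theta'}(x')\rangle-K(x,x')|\le\varepsilon .
\]
\end{definition}

In particular $f_0=0$. The infinite-width model $f_\theta(x)=\langle\theta,K(x,\cdot)\rangle$, $\theta\in\cH$, is $(0,\infty)$-lazy. Our main finite example is the centered ReLU network with $L$ hidden layers of width $m$:
\begin{equation}\label{eq:relu}
h^0=(x,1),\quad h^l=\sqrt{2/m}\;\mathrm{ReLU}(W^lh^{l-1}),\quad N_\theta(x)=W^{L+1}h^L,\quad f_\theta=N_\theta-N_0 .
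\end{equation}
Here $W^l=W_0^l+\theta^l$, and the $W_0^l$ have independent standard Gaussian entries. For fixed $x,x'$, the product $\langle\nabla f_0(x),\nabla f_0(x')\rangle$ converges in probability as $m\to\infty$ to
\begin{equation}\label{eq:ntk}
K_L(x,x')=\|(x,1)\|\,\|(x',1)\|\sum_{l=0}^L r_l\prod_{j=l}^{L-1}\chi'(r_j)
\end{equation}
(\citealp{jacot}; \citealp[Theorem 3.1]{arora}). In this formula $r_0$ is the cosine of the angle between $(x,1)$ and $(x',1)$, $r_{l+1}=\chi(r_l)$, and $\chi$ is determined by $\chi'(r)=1-\arccos(r)/\pi$ and $\chi(1)=1$. Appendix \ref{app:lazy} proves the following uniform version of a standard stability estimate \citep{allenzhu}.

\begin{lemma}\label{lem:lazy}
$K_L$ is a kernel on $\cM$. For every $\varepsilon>0$ there is $r>0$ such that the network \eqref{eq:relu} is $(\varepsilon,r\sqrt m)$-lazy with kernel $K_L$, with probability tending to one as $m\to\infty$.
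\end{lemma}

\section{Off-Policy Learning by Gradient Ascent}\label{sec:setup}

We observe i.i.d.\ triples $(x_i,a_i,y_i)$, $i\le n$. The covariate $x_i$ has law $\PP$ on $\cM$, the action $a_i$ lies in $\{1,\dots,k\}$, and $y_i$ is the reward. Actions are unconfounded, with propensity scores $e_a(x)$ and expected rewards $\mu_a(x)$. A policy $\pi$ assigns a probability vector to each covariate. Its value is $Q(\pi)=\int\langle\mu,\pi\rangle\,d\PP$, and its regret is $\Reg(\pi)=\sup_{\pi'}Q(\pi')-Q(\pi)$.

\step{Stage 1: Doubly robust scores.} Estimates $\hat\mu_a,\hat e_a$ are computed on a separate sample, and we treat them as fixed. They give
\[
\hat\Gamma_{ia}=\hat\mu_a(x_i)+\one\{a_i=a\}\frac{y_i-\hat\mu_a(x_i)}{\hat e_a(x_i)},
\qquad
\hat Q(\pi)=\frac1n\sum_{i=1}^n\langle\hat\Gamma_i,\pi(x_i)\rangle .
\]
We assume $|\hat\Gamma_{ia}|\le M$ and $|\mu_a|\le M$ for a constant $M\ge1$. The scores are \emph{tie-free} if each vector $\hat\Gamma_i$ has distinct entries. The conditional bias of $\hat\Gamma_{ia}$ given $x_i$ is $(\hat\mu_a-\mu_a)(1-e_a/\hat e_a)$. The $L^1(\PP)$ norms of these biases sum to at most
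\[
\cB=\sum_a\|\hat\mu_a-\mu_a\|_{L^2(\PP)}\,\|1-e_a/\hat e_a\|_{L^2(\PP)} .
\]

\step{Stage 2: Gradient ascent.} The policy is $\Softmax(f_\theta/H)$, where $H>0$ is the temperature. The curvature of the objective scales as $H^{-2}$, so we write step sizes as $\eta H^2$. At infinite width, each of the $k$ outputs is a copy of the $(0,\infty)$-lazy model, plus its initial value. The logits $g_i=f_\theta(x_i)/H\in\RR^k$ then follow
\begin{equation}\label{eq:linear}
g_i^{t+1}=g_i^t+\frac\eta n\sum_{j=1}^n\bK_{ij}F_j^t,\qquad
F_{ja}=\pi_{ja}\big(\hat\Gamma_{ja}-\langle\hat\Gamma_j,\pi_j\rangle\big),\qquad \pi_j=\Softmax(g_j),
\end{equation}
where $\bK$ is the Gram matrix of the sample.

For two actions one output suffices, and action $1$ is chosen with probability $\sigma(f_\theta/H)$. Put
\[
\tau=\mu_1-\mu_2,\qquad \hat\gamma_i=\hat\Gamma_{i1}-\hat\Gamma_{i2},\qquad \nu=\frac1n\sum_i\hat\gamma_i\delta_{x_i}.
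\]
Up to a constant, the objective is $\hat Q_H(\theta)=\int\sigma(f_\theta/H)\,d\nu$. We allow weight decay and varying temperatures:
\begin{equation}\label{eq:ga}
\theta_0=0,\qquad\theta_{t+1}=(1-\rho_t)\theta_t+\eta_tH_t^2\,\nabla\hat Q_{H_t}(\theta_t).
\end{equation}
The schedules $\eta_t\in[0,\bar\eta]$, $\rho_t\in[0,1/2]$ and $H_t\in(0,H]$ are arbitrary and may depend on the data.

\section{Main Results}\label{sec:main}

\subsection{A Criterion for Global Convergence}

\begin{theorem}\label{thm:criterion}
Let $k\ge2$ and let $\bK$ be positive definite. Consider the iteration \eqref{eq:linear}.
\begin{itemize}
\item[(i)] Suppose $\bK$ is strictly $k$-admissible, or $k=2$ and $\bK$ is $2$-admissible. Let $0<\eta\le n/(2M\|\bK\|)$. For all tie-free scores and all initial logits, every $\pi_i^t$ converges to the point mass at $\arg\max_a\hat\Gamma_{ia}$, and $\max_\pi\hat Q(\pi)-\hat Q(\pi^t)=O(1/t)$.
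\item[(ii)] Suppose $\bK$ is not $k$-admissible. Then there is a nonempty open set of tie-free scores with the following property. For each of them and each $\eta>0$, there is a nonempty open set of initial logits from which $\pi^t$ converges to a deterministic policy that does not maximize $\hat Q$.
\end{itemize}
\end{theorem}

The tabular case is $\bK=I$. For two actions, global convergence is equivalent to diagonal dominance of $\bK^{-1}$. A lower bound on the smallest eigenvalue, which suffices for the square loss, does not imply this.

\subsection{The Role of the Intrinsic Dimension}

\begin{theorem}\label{thm:dimension}
\begin{itemize}
\item[(i)] If $d=1$, there is a kernel on $\cM$ all of whose Gram matrices are strictly $k$-admissible for every $k$.
\item[(ii)] If $d\ge2$, every kernel on $\cM$ has a Gram matrix that is not $2$-admissible. If moreover $\PP$ has a positive density, then with probability tending to one the Gram matrix of the sample is not $k$-admissible for any $k$.
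\end{itemize}
\end{theorem}

Part (ii) needs only continuity. It therefore covers every depth, activation function and weight-sharing scheme that has a continuous, positive definite tangent kernel.

\subsection{Regret of the Trained Policy}

Theorem \ref{thm:criterion}(ii) chooses scores and initializations after seeing the sample. The next result uses one fixed distribution, starts from the uniform policy, allows finite width, and bounds the regret along the whole trajectory.

\begin{theorem}\label{thm:regret}
Let $d\ge2$ and $k=2$. Fix a kernel $K$ on $\cM$ and numbers $\delta,\bar\eta>0$. There exist constants $\varepsilon,c,C>0$, a distribution $\PP$ with a smooth density on $\cM$, and a smooth function $\tau:\cM\to[-1,1]$ with $|\tau|=1$ on the support of $\PP$, such that the following holds for the rewards $\mu_1=(1+\tau)/2$ and $\mu_2=(1-\tau)/2$.

With probability at least $1-Ce^{-cn}$ over the covariates, for all scores with $\max_i|\hat\gamma_i-\tau(x_i)|\le\varepsilon$, all $(\varepsilon,R)$-lazy networks with kernel $K$, and all schedules in \eqref{eq:ga},
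\[
\Reg\big(\sigma(f_{\theta_t}/H')\big)\ \ge\ \frac12-\delta
\qquad\text{for all } t\le e^{cR/H}-1\text{ and all }H'>0 .
\]
\end{theorem}

The condition on the scores holds in the most favorable case: for noise-free rewards and $\hat\mu=\mu$, we have $\hat\gamma_i=\tau(x_i)$. With $e_a=1/2$, the problem satisfies the assumptions of \citet{source} for every smoothness index and every noise exponent. The optimal value is $1$, and a coin flip has value $1/2$. At infinite width the bound holds for all $t$.

The proof uses the data only through \eqref{eq:S} below. If each ball in the support of $\PP$ is replaced by an atom, that condition also holds, with probability tending to one, under arbitrary bounded noise and any first stage with $\cB\to0$.

Lemma \ref{lem:lazy} and Theorem \ref{thm:regret} give the following at once.

\begin{corollary}\label{cor:relu}
Let $d\ge2$, and fix $L,\delta,\bar\eta$. There is a smooth noise-free problem on which the network \eqref{eq:relu}, trained by \eqref{eq:ga} with exact scores, has regret at least $1/2-\delta$ at every step $t\le e^{c\sqrt m/H}-1$, with probability tending to one as $n,m\to\infty$.
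\end{corollary}

A low temperature has the same effect as the output scaling that causes lazy training in \citet{chizat}. For example, multiplying the output by $m^{-1/2}$, as in the mean-field scaling, replaces $H$ by $H\sqrt m$ and leaves a horizon of $e^{c/H}-1$. At the temperature $H=n^{-2\alpha/(2\alpha+d)}$ prescribed by \citet{source}, this still exceeds every power of $n$.

The covariates in Theorem \ref{thm:regret} are clustered. Failure also occurs for uniform covariates and a polynomial reward, with infinite data and infinite width.

\begin{proposition}\label{prop:sphere}
Let $\PP$ be uniform on the unit sphere in $\RR^{d+1}$, $d\ge2$, and let $a$ denote the first coordinate of $x$. Let $\tau(x)=a(a_0^2-a^2)$, where $a_0<1$ is close enough to $1$, depending on $d$ and $L$. For every $\eta>0$, the iterates
\[
f_0=0,\qquad f_{t+1}=f_t+\eta\int K_L(\cdot,x)\,\tau(x)\,\sigma'(f_t(x))\,d\PP(x)
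\]
satisfy $f_t\ge0$ and $f_t\to\infty$ on the cap $\{a>a_0\}$, where $\tau<0$. Hence $\inf_t\Reg(\sigma(f_t))>0$.
\end{proposition}

\subsection{Regret Bound with a Logarithmic Barrier}

For $k=2$ and $\lambda\in(0,1]$, add $\lambda(\log\pi_1+\log\pi_2)$ to the objective:
\[
J_\lambda(f)=\frac1n\sum_{i=1}^n\Big[\hat\gamma_i\,\sigma(f(x_i))+\lambda\log\sigma'(f(x_i))\Big],\qquad f\in\cH .
\]
The gradient of the added term does not vanish when the logits diverge.

\begin{theorem}\label{thm:barrier}
Run gradient ascent on $J_\lambda$ in $\cH$ from $f_0=0$, with step size $1/(M\kappa^2)$. Let $\bar\pi=T^{-1}\sum_{t<T}\sigma(f_t)$ and $u_\lambda=\operatorname{arcsinh}(\tau/(2\lambda))$. For every $u\in\cH$,
\[
\EE\,\Reg(\bar\pi)\le\lambda+\frac C{\sqrt\lambda}\left[\frac{1+\|u\|_\cH^2}T+\|u-u_\lambda\|_{L^1(\PP)}+\Big(\sqrt{T/n}+\cB\Big)\log\frac2\lambda\right]^{1/2},
\]
where $C$ depends only on $M$ and $\kappa$. In particular, suppose $\cH$ is dense in $L^1(\PP)$, $T\to\infty$, $T/n\to0$ and $\cB\to0$. Then the expected regret tends to zero if $\lambda\to0$ slowly enough.
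\end{theorem}

\section{Proof of Main Results}\label{sec:proof}

The lemmas and Proposition \ref{prop:sphere} are proved in the Appendix.

\subsection{Proof of Theorem \ref{thm:criterion}}

\step{Dynamics near a deterministic policy.}
Fix actions $b_1,\dots,b_n$. For each pair $\iota=(i,a)$ with $a\ne b_i$, put
\[
z_\iota=g_{ib_i}-g_{ia},\qquad q_\iota=\frac\eta n(\hat\Gamma_{ib_i}-\hat\Gamma_{ia}),\qquad p(z)=q\odot e^{-z}.
\]
For tie-free scores, all $q_\iota\ne0$. With $A=\bK^{-1}$, define a matrix on these pairs by
\[
B_{(i,a),(j,a')}=A_{ij}\big(\one\{a=a'\}-1/k\big).
\]
This is a principal submatrix of $A\otimes(I-\one\one^\top/k)$. The null vectors of the latter are constant in $a$ for each $i$, and we have deleted one entry for each $i$. So $B$ is positive definite.

Since $\sum_aF_{ja}=0$, the increment of each $g_j$ has entries summing to zero. Thus, with $z_{jb_j}=0$, the increment of $g_{ja}$ equals that of $-z_{ja}+k^{-1}\sum_{a'}z_{ja'}$. Multiplying \eqref{eq:linear} by $A$ gives
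\[
[B(z^{t+1}-z^t)]_{ia}=-\frac\eta nF_{ia}=\pi_{ia}\Big(q_{ia}-\sum_{a'\ne b_i}q_{ia'}\pi_{ia'}\Big).
\]
Because $\pi_{ia}=e^{-z_{ia}}/(1+\sum_{a'\ne b_i}e^{-z_{ia'}})$, we obtain, for $z^t\ge0$,
\begin{equation}\label{eq:local}
B(z^{t+1}-z^t)=p(z^t)+O(\|p(z^t)\|^2).
\end{equation}
The row sums of $B$ satisfy
\begin{equation}\label{eq:rows}
k\,(B\one)_{ia}=A_{ii}+\sum_{j\ne i}A_{ij}\big(1-k\one\{b_j=a\}\big)\ \ge\ \Delta_i,
\end{equation}
and equality is attained for a suitable choice of $b$. If $k=2$, then $B=\frac12SAS$ for a diagonal matrix $S$ of signs. In that case $B$ is diagonally dominant exactly when $A$ is.

\step{Sufficiency.} We use the following lemma.

\begin{lemma}\label{lem:ode}
Let $B$ be symmetric positive definite, and let $q$ have nonzero entries. Let $z(t)$ be a locally Lipschitz path all of whose entries tend to $+\infty$. Put $p=q\odot e^{-z}$, and suppose $B\dot z=p+O(\|p\|^2)$ for almost all large $t$. If $B\one>0$, or if $B$ is diagonally dominant, then $q>0$ and $t\,p(t)\to B\one$.
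\end{lemma}

The second derivative of $g\mapsto\langle\Gamma,\Softmax(g)\rangle$ in direction $v$ is
\[
\sum_a\pi_a(\Gamma_a-\langle\Gamma,\pi\rangle)(v_a-\langle v,\pi\rangle)^2,
\]
whose absolute value is at most $2M\|v\|^2$. So $\hat Q$ has a $2M\|\bK\|/n$-Lipschitz gradient as a function of $\theta/H$. Each step therefore increases $\hat Q$ by at least $\frac{\eta}{2n^2}\sum_aF_{\cdot a}^\top\bK F_{\cdot a}$. As $\hat Q$ is bounded, $F^t\to0$.

The variance of $\hat\Gamma_i$ under $\pi_i^t$ equals $\langle\hat\Gamma_i,F_i^t\rangle$, so it tends to zero. The scores are tie-free, so $\pi_i^t$ approaches the set of vertices of the simplex. Its increments tend to zero, so it converges to one vertex $b_i$.

For this $b$, all entries of $z^t$ tend to $+\infty$. By \eqref{eq:local} and \eqref{eq:rows}, Lemma \ref{lem:ode} applies to the piecewise linear interpolation of $z^t$. It gives $q>0$, which says that each $b_i$ is optimal. It also gives
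$\max_\pi\hat Q(\pi)-\hat Q(\pi^t)\le\eta^{-1}\one^\top p(z^t)=O(1/t)$.

\step{Necessity.}
By \eqref{eq:rows}, choose $b$ such that $B\one$ has a negative entry. Let $v$ minimize $\|v\|_B$ subject to $v\ge\one$. Optimality gives $Bv\ge0$, so $v\ne\one$, and $v_{\iota_0}>1$ for some $\iota_0$. By convexity, $v$ remains the minimizer when the constraint at $\iota_0$ is dropped.

Take any tie-free scores with $q_{\iota_0}<0$ and $q_\iota>0$ for $\iota\ne\iota_0$. They form a nonempty open set, and $b$ is not optimal for them. Define
\[
\Lambda(z)=-\log\sum_{\iota\ne\iota_0}q_\iota e^{-z_\iota},\qquad
\Omega=\big\{z:\ \Lambda(z)>\Lambda_0,\ \ \|z\|_B<(1+\delta_0)\|v\|_B\,\Lambda(z)\big\}.
\]
The set $\Omega$ is open and contains all large multiples of $v$.

On $\Omega$ we have $z_\iota\ge\Lambda-C$ for $\iota\ne\iota_0$. Thus $\tilde z=z/(\Lambda-C)$ satisfies the remaining constraints, and the projection inequality gives
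$\|\tilde z-v\|_B^2\le\|\tilde z\|_B^2-\|v\|_B^2$.
The right side is small when $\delta_0$ is small and $\Lambda_0$ is large. We can therefore fix $\delta_0$ so that $z_{\iota_0}\ge(1+c)\Lambda$ on $\Omega$ for all large $\Lambda_0$.

Let $z^t\in\Omega$. The vector $w=\nabla\Lambda(z^t)$ is a probability vector, and $\Lambda$ has a bounded Hessian. By \eqref{eq:local},
\[
z^{t+1}-z^t=e^{-\Lambda}\big(B^{-1}w+o(1)\big),\qquad
\Lambda(z^{t+1})-\Lambda(z^t)=e^{-\Lambda}\big(\|w\|_{B^{-1}}^2+o(1)\big),
\]
uniformly on $\Omega$ as $\Lambda_0\to\infty$. Moreover $\|w\|_{B^{-1}}\|v\|_B\ge w^\top v\ge1$. So for large $\Lambda_0$, the increment of $\Lambda$ is at least $ce^{-\Lambda}$, and $\|z^{t+1}-z^t\|_B$ is at most $(1+\delta_0)\|v\|_B$ times that increment. Hence $\Omega$ is invariant and $\Lambda(z^t)\to\infty$. All entries of $z^t$ diverge, and the policy converges to $b$. \qed

\subsection{Proof of Theorem \ref{thm:dimension}}

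For $X=\{x_1,\dots,x_N\}$ and $A=\bK_X^{-1}$, put $\cE_X(f)=\sum_{i,j}A_{ij}f(x_i)f(x_j)$. This is the least squared $\cH$-norm of an interpolant of $f$ on $X$. In particular,
\begin{equation}\label{eq:energy}
\cE_X(f)\ge\kappa^{-2}\max_{x\in X}f(x)^2,\qquad\text{and}\qquad\cE_X(f)\le\|f\|_\cH^2\ \text{ if }f\in\cH .
\end{equation}

\step{Dimension one.}
Here $\cM$ is a finite union of circles. Take the reproducing kernel of the norm $\int(f'^2+f^2)$, with respect to arc length. On an arc of length $h$ with end values $u,v$, the least value of this integral is
\[
\frac{(u-v)^2}{\sinh h}+(u^2+v^2)\tanh\frac h2 .
\]
Summing over the arcs between consecutive points of $X$ shows that $A$ has nonpositive off-diagonal entries and positive row sums. These row sums are the $\Delta_i$, for every $k$.

\step{A contraction property.}
Now let $d\ge2$, and suppose that every $\bK_X$ is $2$-admissible. Then
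\[
\cE_X(f)=\sum_{i<j}|A_{ij}|\,\big|f(x_i)+\operatorname{sign}(A_{ij})f(x_j)\big|^2+\sum_i\Delta_i|f(x_i)|^2
\]
has nonnegative coefficients. Use this formula to define $\cE_X$ for maps into any Hilbert space. If $\Psi$ is odd and $\ell$-Lipschitz on a centered ball containing the range of $G$, then a termwise comparison gives
\begin{equation}\label{eq:contraction}
\cE_X(\Psi\circ G)\le\ell^2\,\cE_X(G).
\end{equation}

\step{A map of bounded energy that covers a disc.}
Let $D_1\subset D_2\subset\RR^2$ be the closed discs of radii $1$ and $2$ centered at $(3,0)$. Since $d\ge2$, there is an embedding $\jmath:D_2\to\cM$. By Tietze's theorem there is a continuous $G^*:\cM\to\RR^2$ with $G^*\circ\jmath=\mathrm{id}$.

Positive definiteness implies that the functions $(x,s)\mapsto sK(x',x)$, $x'\in\cM$, separate the points of $\cM\times\{\pm1\}$. By the Stone--Weierstrass theorem, a polynomial in finitely many of them approximates $sG^*(x)$ within $1$. Taking its odd part gives a map $G$ with $\sup\|G-G^*\|\le1$ that is an odd polynomial in finitely many elements of $\cH$. By \eqref{eq:energy} and \eqref{eq:contraction},
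\[
E:=\sup_X\cE_X(G)<\infty .
\]
For $w\in D_1$, the map $v\mapsto w+v-G(\jmath(v))$ sends $D_2$ into itself. By Brouwer's theorem it has a fixed point. Hence $D_1\subset G(\cM)$.

\step{The contradiction.}
For $r\in(0,1)$, define on $\RR^2$
\[
\psi(v)=\min\Big\{1,\frac{\max\{0,\log(1/\|v\|)\}}{\log(1/r)}\Big\},\qquad\text{so that}\qquad\|\nabla\psi\|_{L^2}^2=\frac{2\pi}{\log(1/r)} .
\]
The map $\Psi(v)=\psi(v-\cdot)-\psi(-v-\cdot)$ from $\RR^2$ to $L^2(\RR^2)$ is odd and $2\|\nabla\psi\|_{L^2}$-Lipschitz. Choose $X$ so that every $w\in D_1$ is within $r$ of $G(x)$ for some $x\in X$. For this $x$ we have $\|G(x)+w\|>1$, so $\Psi(G(x))(w)=1$. Apply \eqref{eq:energy} for each $w\in D_1$ and integrate over $w$:
\[
\frac\pi{\kappa^2}\le\cE_X(\Psi\circ G)\le\frac{8\pi E}{\log(1/r)} .
\]
This is false for small $r$. So some $\bK_X$ is not $2$-admissible.

\step{Random samples.}
Deleting a point $l$ replaces $A_{ij}$ by $A_{ij}-A_{il}A_{lj}/A_{ll}$. If $A$ is diagonally dominant, the absolute changes in row $i$ sum to at most $|A_{il}|$, which is the size of the deleted entry. So $2$-admissibility passes to subsets. Its failure at $X$ persists when the points are moved slightly. With probability tending to one, the sample contains a point close to each point of $X$. \qed

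\subsection{Proof of Theorem \ref{thm:regret}}

We find a direction in parameter space that extrapolates beyond its fitted values. We then show that a narrow cone around this direction is invariant.

\step{An extrapolating direction.}
By Theorem \ref{thm:dimension}, there is an inclusion-minimal set $X=\{z_0,\dots,z_l\}$ that is not $2$-admissible. Label it so that $A=\bK_X^{-1}$ has $\sum_{j\ge1}|A_{0j}|>A_{00}$. Choose signs $s_j$ with $s_jA_{0j}=-|A_{0j}|$ for $j\ge1$. Put $X'=X\setminus\{z_0\}$ and $q_j=s_j(\bK_{X'}^{-1}s)_j$. By minimality $\bK_{X'}^{-1}$ is diagonally dominant, so $q_j\ge0$.

The function $u=\sum_{j\ge1}q_js_jK(z_j,\cdot)$ satisfies $u(z_j)=s_j$ for $j\ge1$. Its coefficient at $z_0$ is zero, that is, $\sum_{j\ge0}A_{0j}u(z_j)=0$. Hence
\[
u(z_0)=\sum_{j\ge1}|A_{0j}|/A_{00}>1 .
\]
Discard the points with $q_j=0$. Put $s_0=1$ and
\[
\beta=\Big(\sum_{j\ge1}q_j\Big)^{-1/2},\qquad w_j=\beta^2q_j,\qquad\beta_j=\beta\ \ (j\ge1),\qquad\beta_0=\beta\,u(z_0)>\beta .
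\]
The $w_j$ sum to one. The function $\beta u$ has unit norm in $\cH$, and $s_j\beta u(z_j)=\beta_j$ for all $j\ge0$.

\step{The problem instance.}
We will choose three small numbers $b$, $p_0$ and $\omega\le b$, in this order. Until they are fixed, constants in $O(\cdot)$ and $C$ depend only on $K$, $X$ and $M$.

Let $U_j\subset\cM$ be disjoint closed balls around the $z_j$. For a lazy network, define
\[
\phi_j=s_j\nabla f_0(z_j),\qquad\bar\phi=\sum_{j\ge1}w_j\phi_j,\qquad\mathbf e=\bar\phi/\|\bar\phi\|,\qquad\phi_\theta(x)=s_j\nabla f_\theta(x)\ \text{ for }x\in U_j .
\]
Definition \ref{def:lazy} gives $\|\phi_\theta(x)-\phi_j\|^2\le4\varepsilon+\|K(x,\cdot)-K(z_j,\cdot)\|_\cH^2$. So if $\varepsilon$ and the balls are small enough, then
\begin{equation}\label{eq:F}
\|\phi_\theta(x)-\phi_j\|\le\omega,\qquad|\langle\mathbf e,\phi_j\rangle-\beta_j|\le\omega\qquad(j\ge0,\ x\in U_j,\ \|\theta\|\le R).
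\end{equation}

Take disjoint closed balls $U_+,U_-\subset U_0$. Let $\PP$ have a smooth density that gives mass $p_0w_j$ to $U_j$ for $j\ge1$, and mass $(1-p_0)/2$ to each of $U_\pm$. Let $\tau:\cM\to[-1,1]$ be smooth, equal to $s_j$ on $U_j$ for $j\ge1$, and equal to $\pm1$ on $U_\pm$. Decrease $\varepsilon$ if necessary. By Hoeffding's inequality, outside an event of exponentially small probability, all scores allowed in the theorem satisfy
\begin{equation}\label{eq:S}
s_j\nu\ge0\text{ on }U_j\quad\text{and}\quad\Big|\frac{|\nu|(U_j)}{p_0w_j}-1\Big|\le\omega\quad(j\ge1),\qquad|\nu(U_0)|\le\omega .
\end{equation}
Also, $\nu$ is supported on $\bigcup_{j\ge0}U_j$ and has total variation at most $2M$.

\step{Logits on a cone.}
Let $\cC=\{y\mathbf e+v:\ v\perp\mathbf e,\ \|v\|\le by\}$. Fix $\theta\in\cC$ with $\|\theta\|\le R$, and any temperature $h>0$. Write $\theta/h=y\mathbf e+v$. For $x\in U_j$, put $\zeta(x)=s_jf_\theta(x)/h$. By Definition \ref{def:lazy} and \eqref{eq:F},
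\begin{equation}\label{eq:margin}
\zeta(x)=\beta_jy+\langle\phi_j,v\rangle+O(\omega y)=\beta_jy+O(by).
\end{equation}
Let $U=\bigcup_{j\ge1}U_j$, and fix $\beta<\beta'<\beta''<\beta_0$. Choose $b\le1/2$ so small that
\begin{equation}\label{eq:range}
\beta y/2\le\zeta\le\beta'y\ \text{ on }U,\qquad\zeta\ge\beta''y\ \text{ on }U_0 .
\end{equation}
Since $\sigma'$ is even, the scaled gradient $\mathbf g=h\nabla\hat Q_h(\theta)$ is $\mathbf g_1+\mathbf g_0$, where
\[
\mathbf g_1=\int_U\sigma'(\zeta)\,\phi_\theta\,d|\nu|,\qquad\mathbf g_0=\int_{U_0}\sigma'(\zeta)\,\phi_\theta\,d\nu .
\]
Put $F=\int_U\sigma'(\zeta)\,d|\nu|$. For $\zeta\ge0$ we have $e^{-\zeta}/4\le\sigma'(\zeta)\le e^{-\zeta}$, so
\begin{equation}\label{eq:force}
\tfrac18p_0e^{-\beta'y}\le F\le2p_0e^{-\beta y/2}.
\end{equation}

\step{Bounding $\mathbf g_0$.}
By \eqref{eq:range}, $\|\mathbf g_0\|\le Ce^{-\beta''y}$. By \eqref{eq:F} and \eqref{eq:margin}, the integrand of $\mathbf g_0$ is within $O(\omega(1+y))$ of a bounded constant vector. Since $|\nu(U_0)|\le\omega$, we also have $\|\mathbf g_0\|\le C\omega(1+y)$. Therefore $\|\mathbf g_0\|\le\omega'F$, where
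\[
\omega'=\omega+\frac C{p_0}\sup_{y\ge0}\min\big\{e^{-(\beta''-\beta')y},\ \omega(1+y)e^{\beta'y}\big\}.
\]
For fixed $p_0$, we have $\omega'\to0$ as $\omega\to0$. In particular we may assume $\|\mathbf g\|\le CF$.

\step{Bounding the components of $\mathbf g$.}
Let $\mathbf g_\perp$ be the part of $\mathbf g$ orthogonal to $\mathbf e$. We claim that, for small $\omega'$,
\begin{equation}\label{eq:three}
\langle\mathbf e,\mathbf g\rangle\ge\beta F/2,\qquad\langle v,\mathbf g\rangle\le C\omega'yF,\qquad\|\mathbf g_\perp\|\le C(by+\omega')F .
\end{equation}
By the previous step it remains to estimate $\mathbf g_1$. The first bound follows from $\langle\mathbf e,\mathbf g_1\rangle\ge(\beta-2\omega)F$.

For the second, \eqref{eq:F} and \eqref{eq:margin} give $\langle v,\phi_\theta\rangle=\zeta-\beta y+O(\omega y)$ on $U$. The function $\sigma'$ decreases on $[0,\infty)$, so Chebyshev's association inequality yields
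\[
\int_U\sigma'(\zeta)(\zeta-\beta y)\,d|\nu|\le\frac F{|\nu|(U)}\int_U(\zeta-\beta y)\,d|\nu|=F\big(\langle\bar\phi,v\rangle+O(\omega y)\big).
\]
The equality uses \eqref{eq:S} and \eqref{eq:margin}. Since $\langle\bar\phi,v\rangle=0$, the second bound follows.

The third bound is trivial if $by>1$. If $by\le1$, then $|(\log\sigma')'|\le1$ gives $\sigma'(\zeta)=\sigma'(\beta y)e^{O(by)}$ on $U$. Hence
\[
\mathbf g_1=p_0\sigma'(\beta y)\big(\bar\phi+O(by+\omega)\big)\qquad\text{and}\qquad p_0\sigma'(\beta y)\le CF .
\]
As $\bar\phi$ is parallel to $\mathbf e$, this proves \eqref{eq:three}.

\step{Invariance of the cone.}
Let $0\le\eta\le2\bar\eta$. By \eqref{eq:force}, $yF\le Cp_0$. So \eqref{eq:three} gives
\begin{align*}
\|v+\eta\mathbf g_\perp\|^2&\le b^2y^2+C(\omega'+\bar\eta p_0b^2)\,\eta yF+C\omega'^2\eta^2F^2,\\
b^2\big(y+\eta\langle\mathbf e,\mathbf g\rangle\big)^2&\ge b^2y^2+\beta b^2\,\eta yF+\tfrac14\beta^2b^2\eta^2F^2 .
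\end{align*}
Choose $p_0\le\min\{\delta,1/2\}$ with $C\bar\eta p_0\le\beta/2$. Then choose $\omega$ so small that $C\omega'\le\beta b^2/2$ and $C\omega'^2\le\beta^2b^2/4$. The first line is now at most the second, so $\theta+\eta h^2\nabla\hat Q_h(\theta)\in\cC$.

An update \eqref{eq:ga} is such a step with $\eta=\eta_t/(1-\rho_t)$, followed by multiplication by $1-\rho_t$. Thus $\theta_t\in\cC$ and $\|\theta_t\|\le R$ imply $\theta_{t+1}\in\cC$.

\step{Bounding the exit time.}
On $\cC$ we have $y\ge\|\theta\|/(2h)$. By \eqref{eq:force} and $H_t\le H$, as long as $\|\theta_t\|\le R$,
\[
\|\theta_{t+1}\|\le\|\theta_t\|+C\bar\eta H\exp\big(-\beta\|\theta_t\|/(4H)\big).
\]
So $\exp(\beta\|\theta_t\|/(4H))$ increases by at most a constant per step, and $\|\theta_t\|\le C'H\log(1+t)$. By induction, $\theta_t\in\cC$ and $\|\theta_t\|\le R$ for all $t\le e^{R/(C'H)}-1$.

\step{Bounding the regret.}
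Apply \eqref{eq:margin} and \eqref{eq:range} to $\theta_t$ with $h=H'$. On $U_0$, the probability $\pi=\sigma(\zeta)$ varies by at most $C\omega ye^{-\beta''y}\le C\omega$. The sets $U_\pm$ have equal masses and opposite values of $\tau$. Therefore
\[
Q(\pi)=\frac12+\int\tau\,\Big(\pi-\frac12\Big)\,d\PP\le\frac12+\frac{p_0}2+C\omega\le\frac12+\delta,
\]
provided $\omega$ was also chosen with $C\omega\le\delta/2$. The optimal value is $1$. \qed

\subsection{Proof of Theorem \ref{thm:barrier}}

Let $D(\gamma,g)=\gamma\sigma'(g)+\lambda(1-2\sigma(g))$ be the derivative of a summand of $J_\lambda$.

\step{A pointwise inequality.}
We have $D(\tau,g)=\sigma'(g)(\tau-2\lambda\sinh g)$, which vanishes at $g=u_\lambda$. Put $\pi=\sigma(g)$ and $\pi_\lambda=\sigma(u_\lambda)$. As a function of $\pi$, $D$ is the polynomial $\tau\pi(1-\pi)+\lambda(1-2\pi)$. So it equals $(\pi_\lambda-\pi)\ell(\pi)$ with $\ell$ affine. The values $\ell(0)=\lambda/\pi_\lambda$ and $\ell(1)=\lambda/(1-\pi_\lambda)$ are both at least $\lambda$. Since $\sigma'\le1/4$,
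\begin{equation}\label{eq:onepoint}
D(\tau,g)(u_\lambda-g)\ge4\lambda\,(\pi_\lambda-\sigma(g))^2 .
\end{equation}
For $\tau\ge0$ we have $\tau(1-\pi_\lambda)=\lambda(2\pi_\lambda-1)/\pi_\lambda\le\lambda$. The case $\tau<0$ is symmetric, so $\Reg(\pi_\lambda)\le\lambda$.

\step{Optimization error.}
The function $J_\lambda$ has an $M\kappa^2$-Lipschitz gradient, and $\sup J_\lambda-J_\lambda(0)\le C$. Hence $\sum_t\|f_{t+1}-f_t\|_\cH^2\le C$, and $\|f_t\|_\cH\le C\sqrt T$ for $t\le T$. Sum the identity
\[
2\eta\langle\nabla J_\lambda(f_t),u-f_t\rangle=\|f_t-u\|_\cH^2-\|f_{t+1}-u\|_\cH^2+\|f_{t+1}-f_t\|_\cH^2
\]
over $t<T$. Since $D$ is bounded, we may replace $u$ by $u_\lambda$ to get
\begin{equation}\label{eq:emp}
\EE\,\frac1{Tn}\sum_{t<T}\sum_iD(\hat\gamma_i,f_t(x_i))\,\big(u_\lambda(x_i)-f_t(x_i)\big)\le C\Big(\frac{1+\|u\|_\cH^2}T+\|u-u_\lambda\|_{L^1(\PP)}\Big).
\end{equation}

\step{Statistical error.}
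We have $|u_\lambda|\le C\log(2/\lambda)$, so $g\mapsto D(\hat\gamma,g)(u_\lambda-g)$ is $C\log(2/\lambda)$-Lipschitz. Apply symmetrization and the contraction inequality on the ball of radius $C\sqrt T$ in $\cH$. Replacing the sample mean in \eqref{eq:emp} by the population mean then costs at most $C\sqrt{T/n}\log(2/\lambda)$.

The function $D$ is affine in $\gamma$, and $\sigma'(g)|u_\lambda-g|\le C\log(2/\lambda)$. So replacing $\hat\gamma$ by $\tau$ in the population mean costs at most $C\cB\log(2/\lambda)$. By \eqref{eq:onepoint} and Jensen's inequality, $\lambda\,\EE\|\bar\pi-\pi_\lambda\|_{L^2(\PP)}^2$ is at most $C$ times the bracket in the theorem. Finally, $\Reg(\bar\pi)\le\lambda+2M\|\bar\pi-\pi_\lambda\|_{L^2(\PP)}$. \qed

\section{Conclusion and Discussion}\label{sec:discussion}

In the tangent kernel regime, the ability to interpolate does not make the doubly robust Softmax objective trainable. Gradient ascent needs a maximum principle, and no continuous kernel has one when the intrinsic dimension is at least two. Guarantees for a global maximizer therefore do not transfer to the trained network through width alone.

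\step{Kernels that depend on the sample size.} Theorem \ref{thm:criterion} applies to every positive definite Gram matrix, but Theorems \ref{thm:dimension} and \ref{thm:regret} fix the kernel as $n$ grows. One can meet the criterion by localizing the kernel until it is nearly a table. We do not determine the best regret achievable in this way.

\step{Other training methods.} Theorem \ref{thm:regret} covers full-batch gradient ascent with bounded normalized steps, started from the uniform policy. It does not cover minibatch noise, adaptive or natural gradients, or training after the network has left the lazy regime. Theorem \ref{thm:barrier} shows that a small change to the objective removes the failure, but we do not claim that its rate is optimal. For $k\ge3$, the boundary case $\min_i\Delta_i=0$ of Theorem \ref{thm:criterion} remains open.

\begin{thebibliography}{99}\small
\bibitem[Agarwal et~al.(2021)]{agarwal} Agarwal, A., Kakade, S., Lee, J. and Mahajan, G. (2021). On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR} 22.
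\bibitem[Agazzi and Lu(2021)]{agazzi} Agazzi, A. and Lu, J. (2021). Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. \emph{ICLR}.
\bibitem[Allen-Zhu et~al.(2019)]{allenzhu} Allen-Zhu, Z., Li, Y. and Song, Z. (2019). A convergence theory for deep learning via over-parameterization. \emph{ICML}.
\bibitem[Arora et~al.(2019)]{arora} Arora, S., Du, S., Hu, W., Li, Z., Salakhutdinov, R. and Wang, R. (2019). On exact computation with an infinitely wide neural net. \emph{NeurIPS}.
\bibitem[Athey and Wager(2021)]{athey} Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89.
\bibitem[Beurling and Deny(1958)]{beurling} Beurling, A. and Deny, J. (1958). Espaces de Dirichlet I. Le cas \'el\'ementaire. \emph{Acta Mathematica} 99.
\bibitem[Brandfonbrener et~al.(2021)]{brandfonbrener} Brandfonbrener, D., Whitney, W., Ranganath, R. and Bruna, J. (2021). Offline contextual bandits with overparameterized models. \emph{ICML}. arXiv:2006.15368.
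\bibitem[Chen et~al.(2019)]{surrogate} Chen, M., Gummadi, R., Harris, C. and Schuurmans, D. (2019). Surrogate objectives for batch policy optimization in one-step decision making. \emph{NeurIPS}.
\bibitem[Chen et~al.(2020)]{source} Chen, M., Liu, H., Liao, W. and Zhao, T. (2020). Doubly robust off-policy learning on low-dimensional manifolds by deep neural networks. arXiv:2011.01797.
\bibitem[Chizat et~al.(2019)]{chizat} Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. \emph{NeurIPS}.
\bibitem[Du et~al.(2019)]{du} Du, S., Zhai, X., P\'oczos, B. and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}.
\bibitem[Dud\'ik et~al.(2011)]{dudik} Dud\'ik, M., Langford, J. and Li, L. (2011). Doubly robust policy evaluation and learning. \emph{ICML}.
\bibitem[Hsu et~al.(2021)]{hsu} Hsu, D., Muthukumar, V. and Xu, J. (2021). On the proliferation of support vectors in high dimensions. \emph{AISTATS}.
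\bibitem[Jacot et~al.(2018)]{jacot} Jacot, A., Gabriel, F. and Hongler, C. (2018). Neural tangent kernel: Convergence and generalization in neural networks. \emph{NeurIPS}.
\bibitem[Li et~al.(2023)]{li} Li, G., Wei, Y., Chi, Y. and Chen, Y. (2023). Softmax policy gradient methods can take exponential time to converge. \emph{Mathematical Programming} 201.
\bibitem[Lyu and Li(2020)]{lyu} Lyu, K. and Li, J. (2020). Gradient descent maximizes the margin of homogeneous neural networks. \emph{ICLR}.
\bibitem[Mei et~al.(2020)]{mei20} Mei, J., Xiao, C., Szepesv\'ari, C. and Schuurmans, D. (2020). On the global convergence rates of softmax policy gradient methods. \emph{ICML}.
\bibitem[Mei et~al.(2023)]{mei23} Mei, J., Dai, B., Agarwal, A., Ghavamzadeh, M., Szepesv\'ari, C. and Schuurmans, D. (2023). Ordering-based conditions for global conv. of policy gradient methods. \emph{NeurIPS}.
\bibitem[Razin et~al.(2024)]{razin} Razin, N. et al. (2024). Vanishing gradients in reinforcement finetuning of language models. \emph{ICLR}.
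\bibitem[Schaul et~al.(2019)]{schaul} Schaul, T., Borsa, D., Modayil, J. and Pascanu, R. (2019). Ray interference: A source of plateaus in deep reinforcement learning. arXiv:1904.11455.
\bibitem[Soudry et~al.(2018)]{soudry} Soudry, D., Hoffer, E., Nacson, M., Gunasekar, S. and Srebro, N. (2018). The implicit bias of gradient descent on separable data. \emph{JMLR} 19.
\bibitem[Wang et~al.(2020)]{wangcai} Wang, L., Cai, Q., Yang, Z. and Wang, Z. (2020). Neural policy gradient methods: Global optimality and rates of convergence. \emph{ICLR}.
\bibitem[Wang et~al.(2021)]{wangmulti} Wang, K., Muthukumar, V. and Thrampoulidis, C. (2021). Benign overfitting in multiclass classification: All roads lead to interpolation. \emph{NeurIPS}.
\end{thebibliography}

\appendix
\section*{Supplementary Materials}

\section{Proof of Lemma \ref{lem:lazy}}\label{app:lazy}

All summands of \eqref{eq:ntk} are continuous and positive semidefinite. The function $\langle(x,1),(x',1)\rangle\chi'(r_0)$ has positive definite Gram matrices, because no two of the vectors $(x,1)$ are parallel \citep[Theorem 3.1]{du}. The summand $l=0$ multiplies it by positive semidefinite functions with unit diagonal. By the Schur product theorem, $K_L$ is a kernel.

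Along $s\mapsto s\theta$, every preactivation is continuous and piecewise polynomial. After a finite subdivision, on each open piece it either has a constant nonzero sign or vanishes identically. The chain rule with $\mathrm{ReLU}'(0)=0$ is valid in both cases. This gives the integral identity in Definition \ref{def:lazy}.

The gradient with respect to $W^l$ is $\delta^l(h^{l-1})^\top$, where
\[
\delta^{L+1}=1,\qquad b^l=\sqrt{2/m}\,(W^{l+1})^\top\delta^{l+1},\qquad\delta^l=D^lb^l,\qquad D^l=\operatorname{diag}\one\{W^lh^{l-1}>0\}.
\]
Fix $r\in(0,1)$ and a finite $r$-net $Z$ of $\cM$. Constants below depend on neither $r$ nor $m$. The following statements hold at $\theta=0$, for all inputs $z\in Z$ and all layers, with probability tending to one.

First, $\|W_0^l\|\le3\sqrt m$, so $h^l$, $b^l$ and $\delta^l$ have bounded norms. Second, $W_0^lh^{l-1}=\|h^{l-1}\|\xi^l$ with $\xi^l$ standard Gaussian. By the law of large numbers, $\|h^l\|\ge1/2$, and at most $C\sqrt r\,m$ preactivations lie in $[-\sqrt r,\sqrt r]$.

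Third, $\delta^{l+1}$ depends on $W_0^{l+1}$ only through $W_0^{l+1}h^l$. Condition on this product and on the other layers. Then we can write
\[
b^l=\sqrt{2/m}\,\|\delta^{l+1}\|\,\tilde\xi^l+t_lh^l,
\]
with $\tilde\xi^l$ standard Gaussian and $t_l$ a scalar. The norm bounds give $|t_l|\le C$. Thus $|b_i^l|\le Cm^{-1/2}(|\xi_i^l|+|\tilde\xi_i^l|)$, and $\sum_i|b_i^l|^4\le C/m$.

Now change the input from $z$ to $x$ with $\|x-z\|\le r$, and the parameter from $0$ to $\theta$ with $\|\theta\|\le r\sqrt m$. By induction on $l$, $h^l$ changes by at most $Cr$ in norm, and the preactivation vector changes by at most $Cr\sqrt m$. At most $Crm$ preactivations change by more than $\sqrt r$. So $D^l$ changes in at most $C\sqrt r\,m$ entries.

By Cauchy--Schwarz and the fourth-moment bound, the initial $b^l$ has norm at most $Cr^{1/8}$ on those entries. Backward induction shows that each $\delta^l$ changes by at most $Cr^{1/8}$. Therefore
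\[
\|\nabla f_\theta(x)-\nabla f_0(z)\|\le Cr^{1/8}.
\]
Combine this with the convergence to \eqref{eq:ntk} on $Z\times Z$ and the uniform continuity of $K_L$, and take $r$ small. \qed

\section{Proof of Lemma \ref{lem:ode}}

All estimates below are for large times. Put $G=B^{-1}$, $r=B\one$ and $\bar r=\one^\top r>0$. Either hypothesis gives $r\ge0$. Define
\[
S=\one^\top p,\qquad\bar z=r^\top z/\bar r .
\]

\step{A lower bound on $S$.}
Since $\dot p=-p\odot\dot z$,
\begin{equation}\label{eq:Sdot}
\dot S=-p^\top Gp\,\big(1+O(\|p\|)\big),\qquad\dot{\bar z}=S/\bar r+O(\|p\|^2).
\end{equation}
As $S\to0$, the first equation gives $S(t)\ge c\int_t^\infty\|p\|^2>0$. In particular $\int^\infty\|p\|^2dt<\infty$. Because $r\ge0$, we have $\bar z\ge\min_\iota z_\iota$. Hence $\bar z\to\infty$ and $\|p\|\ge ce^{-\bar z}$. Also $\dot{\bar z}\le C\|p\|$. Therefore
\begin{equation}\label{eq:Slower}
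S(t)\ge c\int_t^\infty e^{-\bar z}\,\dot{\bar z}\,dt'=ce^{-\bar z(t)}.
\end{equation}

\step{The limiting direction of $p$.}
Introduce a new time $s$ by $ds=S\,dt/\bar r$, and denote $d/ds$ by a prime. By \eqref{eq:Sdot}, $\bar z-s$ converges. So $s\to\infty$, and by \eqref{eq:Slower}, $\log S+s$ is bounded below.

Put $y=\bar rp/S$ and $\xi=y-r$. Then $\one^\top\xi=0$ and $Gr=\one$, so $y^\top Gy=\bar r+\xi^\top G\xi$. Equation \eqref{eq:Sdot} becomes
\[
(\log S+s)'=-\frac{\xi^\top G\xi}{\bar r}\big(1+O(\|p\|)\big)+O(\|p\|).
\]
Here $\int^\infty\|p\|\,ds\le C\int^\infty\|p\|^2dt<\infty$. It follows that $\int^\infty\|\xi\|^2ds<\infty$ and $S=O(e^{-s})$.

Let $\zeta=z+(\log S)\one$, so that $y=\bar r\,q\odot e^{-\zeta}$. Whenever $\|\xi\|\le1$, we have $\|p\|=O(e^{-s})$, and
\begin{equation}\label{eq:zeta}
\zeta'=G\xi+O(\|\xi\|^2+e^{-s}),\qquad\xi'=-y\odot\zeta'.
\end{equation}
Thus $\xi'$ is bounded while $\|\xi\|\le1$. Together with square integrability, this forces $\xi\to0$.

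Since $y_\iota$ has the sign of $q_\iota$, we conclude that $q_\iota>0$ whenever $r_\iota>0$. Also $\dot S=-(1+o(1))S^2/\bar r$, so $tS\to\bar r$ and $tp\to r$. This proves the lemma when $r>0$.

\step{Zero row sums.}
Let $B$ be diagonally dominant, and argue by induction on its size. Suppose $Z=\{\iota:r_\iota=0\}$ is nonempty. Its complement $I$ is nonempty because $\bar r>0$. The vector $\zeta_I$ has a finite limit $\zeta_I^*$, and $\zeta_I-\zeta_I^*=O(\|\xi_I\|)$. On $Z$ we have $\xi_Z=\bar r\,q_Z\odot e^{-\zeta_Z}\ne0$, and all entries of $\zeta_Z$ tend to $+\infty$.

By \eqref{eq:zeta}, $\zeta'\to0$. Hence $(\log\|\xi_Z\|)'\to0$, and $e^{-s}=o(\|\xi_Z\|^2)$. For $V=\sum_{\iota\in I}\xi_\iota^2/r_\iota$, equation \eqref{eq:zeta} now gives
\[
V'=-2\xi_I^\top G_{II}\xi_I+O\big(\|\xi_I\|\|\xi_Z\|+\|\xi_I\|^3\big)\le-cV+C\|\xi_Z\|^2 .
\]
The ratio $W=V/\|\xi_Z\|^2$ satisfies $W'\le-cW/2+C$. So it is bounded, and $\|\xi_I\|=O(\|\xi_Z\|)$.

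Define $\tilde z=\zeta_Z+B_{ZZ}^{-1}B_{ZI}(\zeta_I-\zeta_I^*)$ and $\tilde p=\bar r\,q_Z\odot e^{-\tilde z}$. Then $\tilde z=\zeta_Z+O(\|\xi_Z\|)$, and
\[
B_{ZZ}\tilde z'=(B\zeta')_Z=\xi_Z+O(\|\xi_Z\|^2)=\tilde p+O(\|\tilde p\|^2).
\]
The smaller matrix $B_{ZZ}$ is positive definite and diagonally dominant. The induction hypothesis gives $q_Z>0$. \qed

\section{Proof of Proposition \ref{prop:sphere}}

Constants depend only on $d$ and $L$, and we take $a_0\ge1/2$. On the sphere, $K_L(x,x')=\varphi(\langle x,x'\rangle)$ and $r_0=(1+\langle x,x'\rangle)/2\in[0,1]$. On $[0,1]$ we have $1/2\le\chi'\le1$. So all factors in \eqref{eq:ntk} are nonnegative and nondecreasing in $r_0$, and $1-r_l\ge2^{-l}(1-r_0)$. Differentiation gives
\[
c\le\varphi'(r)\le C(1-r)^{-1/2}\qquad(-1<r<1).
\]

By symmetry, $f_t$ is an odd function of $a$ alone. Let $p$ be the density of $a$. It is bounded, and it is bounded below on $[0,1/4]$. For $a\ge0$,
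\begin{gather*}
f_{t+1}(a)-f_t(a)=\eta\int_0^1\bar K(a,a')\,\tau(a')\,\sigma'(f_t(a'))\,p(a')\,da',\\
\bar K(a,a')=\EE\big[\varphi(\varrho+aa')-\varphi(\varrho-aa')\big],\qquad\varrho=\sqrt{(1-a^2)(1-a'^2)}\,\cos\vartheta ,
\end{gather*}
where $\vartheta$ is the angle between two independent uniform unit vectors in $\RR^d$.

The bracket lies between $caa'$ and $Caa'(1-\varrho)^{-1/2}$. Moreover,
\[
2(1-\varrho)\ge1-\varrho^2\ge\max\{a^2,\sin^2\vartheta\}\ge a\sin\vartheta .
\]
Since $d\ge2$, we have $\EE(\sin\vartheta)^{-1/2}<\infty$. Therefore $c\,aa'\le\bar K(a,a')\le C\sqrt a\,a'$.

Define
\[
P_t=\eta\sum_{t'<t}\int_0^{a_0}a\,|\tau|\,\sigma'(f_{t'})\,p\,da,\qquad
N_t=\eta\sum_{t'<t}\int_{a_0}^1a\,|\tau|\,\sigma'(f_{t'})\,p\,da .
\]
The bounds on $\bar K$ give constants $c_1\le C_1$ such that
\[
|f_t(a)|\le C_1\sqrt a\,(P_t+N_t)\quad(a\ge0),\qquad f_t(a)\ge c_1P_t-C_1N_t\quad(a\ge1/2).
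\]
We show by induction that $N_t\le c_1P_t/(2C_1)$, which holds at $t=0$. If it holds at $t$, then $f_t\ge c_1P_t/2$ on the cap. Also $|f_t|\le C$ for $0\le a\le\frac14(1+P_t)^{-2}$, and there $\tau\ge3a/16$. Hence
\[
P_{t+1}-P_t\ge c\eta(1+P_t)^{-6},\qquad N_{t+1}-N_t\le C\eta(1-a_0)e^{-c_1P_t/2}.
\]
The function $(1+P)^6e^{-c_1P/2}$ is bounded for $P\ge0$, so the induction closes when $1-a_0$ is small enough. The first inequality also gives $P_t\to\infty$. Thus $f_t\ge c_1P_t/2$ is nonnegative on the cap and diverges there, and
\[
\Reg(\sigma(f_t))\ge\frac12\int_{\{a>a_0\}}|\tau|\,d\PP>0\qquad\text{for all }t. \tag*{\qed}
\]

\end{document}
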